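\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\TT{\mathbb{T}}
\def\KK{\mathbb{K}}
\def\II{\mathbb{I}}
\def\Ind{\mathbf{1}}

\begin{document}
\title{On a Short Proof of the Efficiency of Multi-step MLE-processes
for Markov Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutoyants and Motrunich showed that, for a nonlinear autoregression, one or
two scoring steps turn an estimator obtained on a short learning interval into
an asymptotically efficient estimator-process. We derive both of their
theorems from one three-line calculation: a step started within $r$ of the
true value ends within order $r^2$ of the step started at the true value. No
root of the likelihood equation is involved. We also show that two of the
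original hypotheses can be dropped, and we prove the uniformity in the
parameter that efficiency requires. An explicit example shows that the
learning intervals cannot be shortened.
\end{abstract}

\section{Introduction}

The subject of this note is the on-line estimation of a parameter
$\vartheta$ from a long trajectory $X^n=(X_0,X_1,\ldots,X_n)$ of the Markov
sequence
\begin{equation}
\label{model}
X_j=S(\vartheta,X_{j-1})+\varepsilon_j,\qquad j=1,2,\ldots
\end{equation}
Here $\vartheta$ belongs to an open, convex and bounded set
$\Theta\subset R^d$. The $\varepsilon_j$ are independent of each other and of
$X_0$ and have a common density $g$. Both $S$ and $g$ are known. A {\it
preliminary} estimator $\bar\vartheta_N$ is computed on the {\it learning
interval} $[0,N]$, where $N=[n^\delta]$ and $\delta<1$. At each time $k>N$ it
is corrected by one or two steps of the method of scoring. Kutoyants and
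Motrunich \cite{KM16} showed that the result is asymptotically normal and
efficient after one step if $\frac12<\delta<1$, and after two steps if
$\frac14<\delta\le\frac12$. Our purpose is to prove these two theorems in a
simpler way.

The one-step correction goes back to Fisher \cite{F25} and Le Cam
\cite{LC56}. Slowly converging preliminary estimators were used for diffusion
processes by Skorohod and Khasminskii \cite{SKh96}, Kamatani and Uchida
\cite{KU15} and Kutoyants \cite{K17}, and for Poisson processes by Dabye,
Gounoung and Kutoyants \cite{DGK18}.

The proofs known to us are of two kinds. Those of the first kind expand the
normalized error of the estimator and bound the resulting terms one by one. In
\cite{KM16} this produces four matrix remainders for one step. For two steps it
calls for a new expansion with an auxiliary exponent, followed by a second pass
through the first proof. The works \cite{K17} and \cite{DGK18} have the same
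plan, and Linke \cite{L15} treats one step under very general conditions.
Proofs of the second kind compare the iterates with a consistent root of the
likelihood equation and use the fast convergence of Newton's method; see
Janssen, Jure\v ckov\'a and Veraverbeke \cite{JJV85}, Robinson \cite{R88} and
Cheng \cite[Theorem 3 and Corollary 1]{C10}. Iteration is then easy. But to
obtain the theorems of \cite{KM16} in this way, one must also show that the root
exists and is asymptotically normal, uniformly in $\vartheta$.

We keep the idea, which belongs to these authors, that each step squares the
error. What we change is the point of comparison: it is the scoring step
{\it taken from the true value}. This point is an explicit linear function of
the score, so there is no root to construct or to study. Moreover, once the
score is written in terms of it, all the remainders are of one and the same
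order. Taylor's formula is used once (Lemma \ref{step}), and each theorem
follows by two substitutions.

Let us fix the notation. Put
\[
\ell(t,x,x')=\ln g\left(x'-S(t,x)\right),\qquad
\ell_j(t)=\ell(t,X_{j-1},X_j),\qquad t\in\Theta .
\]
Dots denote derivatives in the parameter, $\TT$ denotes transposition, and
$|\cdot|$ is the Euclidean norm of a vector or of an array. The Fisher
information is
$\II(\vartheta)=\Ex_\vartheta\,\dot\ell_1(\vartheta)\dot\ell_1(\vartheta)^\TT$.
The averaged score and the {\it scoring map} are
\[
U_k(t)=\frac1k\sum_{j=1}^k\dot\ell_j(t),\qquad
F_k(t)=t+\II(t)^{-1}U_k(t).
\]
A step that would have to start outside $\Theta$ is assigned an arbitrary fixed
value. This will happen only with probability tending to zero.

As in \cite{KM16}, an estimator $\vartheta^*_{s,n}$ based on $X^k$, $k=[sn]$,
is {\it asymptotically efficient} for a loss function $W$ if it attains the
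H\'ajek--Le Cam bound, that is, if for every $\vartheta_0\in\Theta$
\begin{equation}
\label{eff}
\lim_{\nu\to0}\lim_{n\to\infty}\sup_{|\vartheta-\vartheta_0|<\nu}
\Ex_\vartheta W\bigl(\sqrt k\,(\vartheta^*_{s,n}-\vartheta)\bigr)
=\Ex\, W\bigl(\II(\vartheta_0)^{-1/2}\zeta\bigr),
\end{equation}
where $\zeta$ is a standard Gaussian vector. By a {\it bounded loss function}
we mean any bounded Borel function that is continuous almost everywhere. This
covers the usual bounded losses \cite{IH81}, for which the sets $\{W<c\}$ are
convex. Indeed, every discontinuity lies on the boundary of such a set with
rational $c$, and these boundaries have Lebesgue measure zero.

\section{Main result}

Random variables $\eta_n(\vartheta)$ are called {\it tight uniformly on
compacts} if, for each compact $\KK\subset\Theta$,
\[
\lim_{C\to\infty}\ \sup_n\ \sup_{\vartheta\in\KK}
\Pb_\vartheta\left(|\eta_n(\vartheta)|>C\right)=0 .
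\]
The following assumptions are in force from now on.

{\it Conditions} ${\cal R}$.
\begin{enumerate}
\item {\it Under each $\Pb_\vartheta$ the sequence $(X_j)_{j\ge0}$ is strictly
stationary.}
\item {\it The vectors $\sqrt n\,(\bar\vartheta_n-\vartheta)$ are tight
uniformly on compacts.}
\item {\it We have $g>0$, $g\in{\cal C}^3$, $S(\cdot,x)\in{\cal C}^3$, and for
$i=1,2,3$
\[
\sup_{t\in\Theta}\left|\frac{\partial^i\ell(t,x,x')}{\partial t^i}\right|
\le R_i(x,x'),\qquad
\sup_{\vartheta\in\Theta}\Ex_\vartheta R_i(X_0,X_1)^2<\infty .
\]}
\item {\it The matrices
$n^{-1/2}\sum_{j=1}^n\bigl[\ddot\ell_j(\vartheta)+\II(\vartheta)\bigr]$ are
tight uniformly on compacts.}
\item {\it The function $\II(\cdot)$ is Lipschitz on $\Theta$, and its
eigenvalues are bounded away from zero and infinity.}
\end{enumerate}

All of these are among the conditions of \cite{KM16}. Their fourth condition
contains two more hypotheses, a law of large numbers for
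$\dot\ell_j\dot\ell_j^\TT$ and a central limit theorem for the score. We assume
neither.

To obtain uniformity we use the standard device of a moving true value. {\it
In the lemmas and proofs of this section $\vartheta=\vartheta_n$ is an
arbitrary sequence in $\Theta$ with a limit $\vartheta_0\in\Theta$, and the
symbols $O_P$, $o_P$, $\Longrightarrow$ refer to $\Pb_{\vartheta_n}$.} Such a
sequence stays in a compact subset of $\Theta$, so ${\cal R}2$ and ${\cal R}4$
apply along it.

\begin{lemma}
\label{score}
If $k=k_n\to\infty$, then
$\sqrt k\,U_k(\vartheta)\Longrightarrow{\cal N}(0,\II(\vartheta_0))$.
Equivalently,
\begin{equation}
\label{ideal}
\sqrt k\,\bigl(F_k(\vartheta)-\vartheta\bigr)\Longrightarrow
{\cal N}\bigl(0,\II(\vartheta_0)^{-1}\bigr).
\end{equation}
\end{lemma}

In \cite{KM16} this is a hypothesis. It is stated there for fixed $\vartheta$
and used uniformly on compacts. We deduce it directly from ${\cal R}$ in
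Section \ref{clt}, which a reader who grants the hypothesis may omit.

By \eqref{ideal}, all we have to show about an estimator is that, along every
sequence $\vartheta_n$ as above,
\begin{equation}
\label{goal}
\sqrt k\,\bigl(\vartheta^*_{s,n}-F_k(\vartheta)\bigr)=o_P(1).
\end{equation}
Indeed, $\sqrt k\,(\vartheta^*_{s,n}-\vartheta)$ then has the limit
\eqref{ideal}, and constant sequences give asymptotic normality. Further, let
$W$ be a bounded loss function, and write $\rho_n(\vartheta)$ and
$\rho(\vartheta_0)$ for the two expectations in \eqref{eff}. Weak convergence
gives $\rho_n(\vartheta_n)\to\rho(\vartheta_0)$ whenever
$\vartheta_n\to\vartheta_0$. The function $\rho$ is continuous by
${\cal R}5$, and every sequence in a compact set has a convergent subsequence.
Hence $\rho_n\to\rho$ uniformly on compacts, which implies \eqref{eff}.

The relation \eqref{goal} will come from the next lemma.

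\begin{lemma}
\label{step}
Let $k=k_n$ and $r=r_n$ be non-random, with $k^{-1/2}\le r\to0$. For any
random vectors $t=t_n$,
\[
t=\vartheta+O_P(r)\qquad\text{implies}\qquad F_k(t)=F_k(\vartheta)+O_P(r^2).
\]
\end{lemma}
{\bf Proof.} With probability tending to one $t\in\Theta$, and
\begin{align*}
U_k(t)&=U_k(\vartheta)+\dot U_k(\vartheta)(t-\vartheta)+O_P(r^2)\\
&=\II(\vartheta)\bigl(F_k(\vartheta)-t\bigr)+O_P(r^2)\\
&=\II(t)\bigl(F_k(\vartheta)-t\bigr)+O_P(r^2).
\end{align*}
The first line is Taylor's formula: on $\Theta$ we have
$|\ddot U_k|\le k^{-1}\sum_{j\le k}R_3(X_{j-1},X_j)$, and this average has
bounded mean. The second line holds because
$U_k(\vartheta)=\II(\vartheta)(F_k(\vartheta)-\vartheta)$ by definition and
$\dot U_k(\vartheta)=-\II(\vartheta)+O_P(r)$ by ${\cal R}4$. The third holds
because $\II(t)-\II(\vartheta)=O_P(r)$ by ${\cal R}5$ and
$F_k(\vartheta)-t=O_P(r)$ by \eqref{ideal}. Now multiply by the bounded matrix
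$\II(t)^{-1}$ and add $t$. \hfill$\square$

\subsection{Case $N=[n^\delta]$, $\frac12<\delta<1$}

Fix $s\in(0,1]$ and put $k=[sn]$, so that $k>N$ for large $n$. The one-step
MLE-process of \cite{KM16} leaves the learning interval out of the score:
\[
\vartheta^\star_{s,n}=\bar\vartheta_N+\frac1k\,\II(\bar\vartheta_N)^{-1}
\sum_{j=N+1}^k\dot\ell_j(\bar\vartheta_N).
\]

\begin{theorem}
\label{T1}
Let ${\cal R}$ hold and $\frac12<\delta<1$. For each $s\in(0,1]$ and each fixed
$\vartheta\in\Theta$,
\[
\sqrt k\,(\vartheta^\star_{s,n}-\vartheta)\Longrightarrow
{\cal N}\bigl(0,\II(\vartheta)^{-1}\bigr).
\]
Moreover, $\vartheta^\star_{s,n}$ satisfies \eqref{eff} for every bounded loss
function.
\end{theorem}
{\bf Proof.} When $\bar\vartheta_N\in\Theta$, the definition reads
\begin{equation}
\label{split}
\vartheta^\star_{s,n}=F_k(\bar\vartheta_N)
-\frac Nk\bigl[F_N(\bar\vartheta_N)-\bar\vartheta_N\bigr].
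\end{equation}
By ${\cal R}2$, Lemma \ref{step} applies to both $F_k$ and $F_N$ with
$r=N^{-1/2}$. So the first term is $F_k(\vartheta)+O_P(N^{-1})$. The bracket is
$F_N(\vartheta)-\bar\vartheta_N+O_P(N^{-1})$, which is $O_P(N^{-1/2})$ by
\eqref{ideal} and ${\cal R}2$. Thus
\[
\sqrt k\,\bigl(\vartheta^\star_{s,n}-F_k(\vartheta)\bigr)
=O_P\bigl(\sqrt k/N+\sqrt{N/k}\,\bigr)=o_P(1),
\]
and this is \eqref{goal}. \hfill$\square$

\subsection{Case $N=[n^\delta]$, $\frac14<\delta\le\frac12$}

Again $k=[sn]$. In this case \cite{KM16} uses the whole score, so the second
preliminary estimator and the two-step MLE-process are
\[
\bar\vartheta_{k,2}=F_k(\bar\vartheta_N),\qquad
\vartheta^{\star\star}_{s,n}=F_k(\bar\vartheta_{k,2}).
\]

\begin{theorem}
\label{T2}
Let ${\cal R}$ hold and $\frac14<\delta\le\frac12$. For each $s\in(0,1]$ and
each fixed $\vartheta\in\Theta$,
\[
\sqrt k\,(\vartheta^{\star\star}_{s,n}-\vartheta)\Longrightarrow
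{\cal N}\bigl(0,\II(\vartheta)^{-1}\bigr).
\]
Moreover, $\vartheta^{\star\star}_{s,n}$ satisfies \eqref{eff} for every
bounded loss function.
\end{theorem}
{\bf Proof.} Lemma \ref{step} with $r=N^{-1/2}$, together with \eqref{ideal},
gives $\bar\vartheta_{k,2}=\vartheta+O_P(k^{-1/2}+N^{-1})$. Lemma \ref{step}
with $r=k^{-1/2}+N^{-1}$ then gives
\[
\sqrt k\,\bigl(\vartheta^{\star\star}_{s,n}-F_k(\vartheta)\bigr)
=O_P\bigl(k^{-1/2}+\sqrt k/N^2\bigr)=o_P(1),
\]
and this is \eqref{goal}. \hfill$\square$

\subsection{Asymptotic normality of the score}
\label{clt}

It remains to see why Lemma \ref{score} need not be assumed. As in Billingsley
\cite{B61}, we regard the score as a martingale. We quote the martingale
central limit theorem \cite[Theorem 35.12]{B95}, in the vector form given by
the Cram\'er--Wold device.

{\it For each $n$ let $\xi_{n,1},\ldots,\xi_{n,k}$, where $k=k_n\to\infty$, be
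square integrable martingale differences in $R^d$ with conditional covariance
matrices $V_{n,j}$. Suppose that $k^{-1}\sum_jV_{n,j}$ tends in probability to
a non-random positive definite matrix $\Sigma$, and that
$k^{-1}\sum_j\Ex|\xi_{n,j}|^2\Ind_{\{|\xi_{n,j}|>\eta\sqrt k\}}\to0$ for every
$\eta>0$. Then $k^{-1/2}\sum_j\xi_{n,j}\Longrightarrow{\cal N}(0,\Sigma)$.}

The point is that both hypotheses follow from the assumptions on the second
derivative $\ddot\ell$, and these are already uniform in $\vartheta$.

{\bf Proof of Lemma \ref{score}.} Put $\psi=-g'/g$,
$a_j=\dot S(\vartheta,X_{j-1})$ and ${\cal F}_j=\sigma(X_0,\ldots,X_j)$. At the
true value,
\[
\dot\ell_j=\psi(\varepsilon_j)\,a_j,\qquad
\ddot\ell_j=\psi(\varepsilon_j)\,\ddot S(\vartheta,X_{j-1})
-\psi'(\varepsilon_j)\,a_ja_j^\TT .
\]
We first check the usual information identities. By ${\cal R}3$, ${\cal R}5$
and Fubini's theorem, there is a value of $X_0$ for which $a_1\ne0$ and
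$\dot\ell_1,\ddot\ell_1$ are square integrable in $\varepsilon_1$. Hence
$\psi(\varepsilon_1)$ and $\psi'(\varepsilon_1)$ are square integrable, so
$g'=-\psi g$ and $g''=(\psi^2-\psi')g$ are integrable. An integrable derivative
of an integrable function has integral zero. Therefore
$\Ex\psi(\varepsilon_1)=0$ and
$\Ex\psi'(\varepsilon_1)=\Ex\psi(\varepsilon_1)^2=:\II_g>0$. Thus the
$\dot\ell_j$ are martingale differences with conditional covariances
\[
V_j=\II_g\,a_ja_j^\TT=-\Ex_\vartheta\bigl(\ddot\ell_j\mid{\cal F}_{j-1}\bigr).
\]

By ${\cal R}3$, the martingale differences $\ddot\ell_j+V_j$ are bounded in
$L^2$ uniformly in $\vartheta$, so their average is $O_P(k^{-1/2})$. Together
with ${\cal R}4$ and ${\cal R}5$ this gives the first hypothesis:
\[
\frac1k\sum_{j=1}^kV_j=\II(\vartheta)+O_P(k^{-1/2})=\II(\vartheta_0)+o_P(1).
\]
By Jensen's inequality,
$\II_g^2\,\Ex_\vartheta|a_1|^4=\Ex_\vartheta|V_1|^2\le
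\Ex_\vartheta|\ddot\ell_1|^2$ is bounded in $\vartheta$. Consequently
\[
\Ex_\vartheta|\dot\ell_1|^2\Ind_{\{|\dot\ell_1|>c^2\}}
\le\Ex\bigl[\psi(\varepsilon_1)^2\Ind_{\{|\psi(\varepsilon_1)|>c\}}\bigr]\,
\Ex_\vartheta|a_1|^2+\frac{\II_g}{c^2}\,\Ex_\vartheta|a_1|^4\longrightarrow0
\]
as $c\to\infty$, uniformly in $\vartheta$. By stationarity this gives the
second hypothesis. \hfill$\square$

\section{Example}

In the following model the squaring of the error is an exact identity. Let
\[
X_j=\vartheta^{-1}+\varepsilon_j,\qquad \varepsilon_j\sim{\cal N}(0,1),\qquad
\vartheta\in\Theta=(1,2),
\]
with $X_0$ distributed as $X_1$. Write $\bar X_k$ for the mean of
$X_1,\ldots,X_k$ and take $\bar\vartheta_N=1/\max(\bar X_N,\frac12)$.
Conditions ${\cal R}$ hold, because
$|\bar\vartheta_N-\vartheta|\le4|\bar X_N-\vartheta^{-1}|$, one can take
$R_i=C(1+|x'|)$, and
\[
\II(\vartheta)=\vartheta^{-4},\qquad
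\ddot\ell_j(\vartheta)+\II(\vartheta)=2\vartheta^{-3}\varepsilon_j .
\]
The scoring map is the familiar Newton iteration for a reciprocal:
\[
F_k(t)=2t-\bar X_kt^2,\qquad 1-\bar X_kF_k(t)=(1-\bar X_kt)^2 .
\]
Hence, with probability tending to one, its $m$-th iterate at time $k=n$ is
\[
F_n^m(\bar\vartheta_N)=\frac1{\bar X_n}-\frac1{\bar X_n}
\left(\frac{\bar X_N-\bar X_n}{\bar X_N}\right)^{2^m}.
\]
Fix $\vartheta$ and take $\delta=2^{-m}$, so that
$(\sqrt N)^{2^m}\sim\sqrt n$. The Gaussian variables $\bar X_n$ and
$\bar X_N-\bar X_n$ are independent, and therefore
\[
\sqrt n\,\bigl(F_n^m(\bar\vartheta_N)-\vartheta\bigr)\Longrightarrow
\vartheta^2\zeta_1-\vartheta\,(\vartheta\zeta_2)^{2^m}
\]
with independent standard normal $\zeta_1,\zeta_2$. This limit has a negative
mean. For $m=2$ we see that Theorem \ref{T2} fails at $\delta=\frac14$. For
$m=1$ we see that Theorem \ref{T1} fails at $\delta=\frac12$, since the last
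term of \eqref{split} is still $O_P(\sqrt N/n)$. A general necessity result of
this type for one Newton step is given in \cite[Theorem 3]{L15}.

\section{Discussion}

Further steps need no further calculation. For any sequence $k=k_n$ with
$N\le k\le n$, Lemma \ref{step} and induction on $m$ give
\[
F_k^m(\bar\vartheta_N)=F_k(\vartheta)+O_P\bigl(k^{-1}+N^{-2^{m-1}}\bigr).
\]
So \eqref{goal} holds after $m$ steps as soon as $2^{-m}<\delta<1$, and by the
example the lower bound is exact. The case $m=3$ is the three-step process
suggested at the end of \cite{KM16}.

The matrix $\II(t)$ enters the proof of Lemma \ref{step} only through the
relation $\II(t)=\II(\vartheta)+O_P(r)$ and the boundedness of its inverse. By
${\cal R}3$ and ${\cal R}4$ the empirical information $-\dot U_k(t)$ satisfies
the same relation, and so its inverse is $O_P(1)$. The same three lines then
give
\[
t-\dot U_k(t)^{-1}U_k(t)=F_k(\vartheta)+O_P(r^2).
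\]
This covers the estimator of Example 1 in \cite{KM16}, whose efficiency is
asserted there without proof.

\end{document}
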